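# Decentralized Stochastic Control with Fast Sampling: A Square-Root Law for Sharing Actions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study decentralized control of a time-invariant finite-state plant sampled with a small period $h$. In one step the state changes with probability at most $h$, and each sensor delivers information of order at most $h$. Each controller has at least two actions. It receives some of the observation and action streams within $s$ steps and never receives the others. We show that, asymptotically, such a protocol matters only through a reachability relation. On horizons of order $1/h$, or with discount factor $1-\Theta(h)$, its optimal cost per step is within $O(\sqrt h+sh)$ of the optimum of a *pooled* team. In that team each controller instantly sees every sensor whose data can reach it through a chain of observed actions. The actions may affect the dynamics, and no regularity of value functions is assumed. In particular, control sharing, in which no observation is ever shared, is within $O(\sqrt h)$ of centralized control, and a local memory of $O(h^{-1/2})$ observations suffices for this. The rate is attained by a two-state plant with binary alphabets and a one-way link. It is also attained under control sharing when one controller has at least $h^{-1/4}$ actions.

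**Index Terms:** Decentralized control, stochastic control, information structures, control sharing, signaling.

## I. Introduction

The difficulty of a decentralized control problem depends on what the controllers share. Without sharing, finite problems are NEXP-complete [4]. With delayed sharing [2] or periodic sharing [3], dynamic programs are available. Nayyar, Mahajan and Teneketzis [1] derived these programs from one principle: a coordinator who knows the shared data faces a partially observable Markov decision process (POMDP). The coordinator's state contains all the unshared local data, so each protocol leads to its own POMDP.

Among the examples of [1], *control sharing* is singled out as not extending to the infinite horizon. The controllers see each other's past actions but never each other's observations, so the local data grow without bound. For real-valued actions, Bismut [5] and Sandell and Athans [6] avoid this difficulty by writing observations into the low-order digits of the actions, at arbitrarily small cost. Finite action sets have no such digits. Every signal is a real departure from the desired action, and it also disturbs the plant. Mahajan [7] obtained a dynamic program for finite actions when the plant consists of subsystems with perfectly observed local states.

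Communication through actions has also been studied in repeated games with advance knowledge of the states [8], in multi-player bandits [9], [10], and in linear quadratic control [11]. Work on event-triggered control and detection [12], [13] shows that a few well-timed messages can replace continuous monitoring in specific scalar problems. We know of no earlier result that gives the price of sharing only actions for general finite controlled plants.

In this paper, we find the worst-case order of this price when the plant is sampled quickly. The same argument compares all protocols in which each data stream is either delivered with bounded delay or withheld.

### A. An Informal Example

A hidden sign $X$ is observed by controller 2 through coin flips with bias of order $\sqrt h$. Controller 1 has to act on $X$ and sees only the actions of controller 2. Controller 2 has a preferred action and pays one unit whenever it departs from it.

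Divide time into blocks of $m$ steps and let $\tau=mh$. What a block says about $X$ is captured by one likelihood ratio. Controller 2 can report this number to high accuracy with a bounded number of departures, by choosing *when* to depart. Reporting costs $O(1/m)$ per step, and it makes controller 1 late by a time of order $\tau$.

The posterior moves by about $\sqrt\tau$ during that time. This suggests a total loss of $1/m+\sqrt{mh}$, which is at best of order $h^{1/3}$. We show that lateness costs only $O(\tau)$, even when the actions control the state and the strategy being imitated is arbitrarily erratic. The loss is then $1/m+mh$, and $m=h^{-1/2}$ gives $\sqrt h$.

### B. Contributions of the Paper

Our results hold under assumptions (A1)–(A3) and the protocol condition (1) of Section II.

1. Every protocol is within $O(\sqrt h+sh)$ of its pooled version, on horizons of order $1/h$ and for the corresponding discounted cost (Theorems 1 and 5). The constant does not depend on the sizes of the action and observation sets.
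2. This bound cannot be improved in $h$ or in $s$ (Theorem 2). The pooled version also decides when one protocol is asymptotically as good as another (Theorem 3).
3. If actions are seen through noisy channels that distinguish them, the bound holds with $\sqrt{h\log(1/h)}$ in place of $\sqrt h$ (Theorem 4).
4. Under control sharing, the time-invariant dynamic program of [1] for a finite window of local observations is optimal up to $O(\sqrt h)$ (Corollary 3).

The proof uses several known devices: pulse-position coding [14], a reference measure under which the observations are independent [15], [16], and a perturbed test function [17]. For uncontrolled signals, the first-order accuracy of filters computed from block increments goes back to Picard [18]. The main new step is a comparison, with error $O(\tau)$, between an arbitrary decentralized strategy and a lagged copy that is run on resampled observations.

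### C. Notation

Subscripts index time, and superscripts index controllers and sensors. Vectors are rows. The symbol $\|\cdot\|$ is the Euclidean norm or the corresponding operator norm, and $[A,B]=AB-BA$. The letter $C$ denotes constants that depend only on the parameters $n,d,\kappa$ introduced below. Its value may change from line to line.

### D. Organization

Section II describes the model, and Section III proves the finite-horizon bound. Section IV gives the converse results and treats noisy links. Section V treats the infinite horizon, and Section VI concludes.

## II. Problem Formulation

### A. Basic Model

*1) The dynamic system.* There are $n$ controllers and $n$ sensors. The state $X_t$ takes values in a set $\mathcal X$ with $d\ge2$ elements and has an arbitrary initial law. Step $t$ proceeds as follows.

- Sensor $k$ produces $Y^k_t$ with law $q^k(\cdot\mid X_t)$.
- The controllers choose $U_t=(U^1_t,\dots,U^n_t)$ and incur the cost $\ell(X_t,U_t)$.
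- The next state is drawn from $P_{U_t}(X_t,\cdot)$.

All alphabets are finite, and the noises in these draws are mutually independent. The data $q^k,\ell,P$ do not depend on $t$. For some $h\in(0,1/2]$ and $\kappa>0$, we assume the following.

**(A1)** $P_u(x,x)\ge1-h$ for all $x$ and $u$.

**(A2)** $\sum_y\big(\sqrt{q^k(y\mid x)}-\sqrt{q^k(y\mid x')}\big)^2\le\kappa h$ for all $k,x,x'$.

**(A3)** $0\le\ell\le1$, and each controller has at least two actions.

Assumption (A1) holds for a controlled continuous-time chain with total jump rates at most one, sampled with period $h$. Assumption (A2) holds, with $\kappa$ independent of $h$, for any quantization of the increments of $dY=b(X)\,dt+dW$. It also holds for quantized Poisson counts with state-dependent intensities. It excludes noiseless observation of the state.

*2) Data available at the controllers.* A *protocol* $\mathcal P$ assigns to each controller $j$ a set $\mathcal O_j$ of sensors and a set $\mathcal A_j$ of controllers, both containing $j$. It also prescribes the data $I^j_t$ available at time $t$. We require that, for an integer $s\ge1$,

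$$
\{Y^k_{1:t-s},\,U^i_{1:t-s}: k\in\mathcal O_j,\ i\in\mathcal A_j\}\ \subset\ I^j_t\ \subset\ \{Y^k_{1:t},\,U^i_{1:t-1}: k\in\mathcal O_j,\ i\in\mathcal A_j\}. \tag{1}
$$

A strategy chooses $U^j_t=g^j_t(I^j_t)$.

*3) The optimization problem.* The cost of a strategy is

$$
J_T(g)=\frac1T\,\mathbb E^g\sum_{t=1}^T\ell(X_t,U_t).
$$

We write $J_T^*(\mathcal P)$ for its minimum.

*4) The pooled problem.* Write $i\leadsto j$ if there is a chain $i=i_0,i_1,\dots,i_r=j$, with $r\ge0$, in which each controller sees the actions of the previous one. The *reach* of controller $j$ is

$$
\mathcal R_j=\bigcup_{i\leadsto j}\mathcal O_i .
$$

A *pooled strategy* has the form $U^j_t=g^j_t(Y^k_{1:t}:k\in\mathcal R_j)$. Let $J^\circ_T(\mathcal P)$ be the minimum cost over pooled strategies.

If $i\in\mathcal A_j$, then $\mathcal R_i\subset\mathcal R_j$. By induction on $t$, every strategy for $\mathcal P$ is therefore a pooled strategy. Hence

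$$
J_T^\circ(\mathcal P)\le J_T^*(\mathcal P). \tag{2}
$$

### B. Special Cases: The Models

*1) Control sharing.* Here $I^j_t=\{Y^j_{1:t},U_{1:t-1}\}$ and $s=1$. Every $\mathcal R_j$ contains all the sensors, so the pooled problem is the centralized POMDP.

*2) Action sharing over a network.* Each controller sees its own data and, with delay at most $s$, the actions of its in-neighbors in a directed graph. If the graph is strongly connected, the pooled problem is again centralized. Otherwise each controller in the pooled problem sees its own sensor and the sensors upstream of it.

*3) Delayed and periodic sharing.* All observations and actions are shared, with delay $s$ or with period $s$. Then $\mathcal R_j=\mathcal O_j$ contains all the sensors.

## III. Main Results

Fix an arbitrary pooled strategy $g$. We construct a strategy for $\mathcal P$ with almost the same cost, in five stages.

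1. Summarize each block of observations, and generate *virtual observations* that have the same summary.
2. Send the summaries through the actions, and apply $g$ to the virtual observations with a lag of two blocks.
3. Compare the real and the virtual system over one block.
4. Extend the comparison to any horizon.
5. Deduce the bound on the optimal cost.

The construction uses random seeds that are known to all the controllers and independent of the plant's noises. They are removed in Stage 5.

Let $m_0=m_0(n,d)$ be a sufficiently large integer, and set

$$
m=\max\{\lceil h^{-1/2}\rceil,\ 2ns,\ m_0\},\qquad \tau=mh .
$$

Then

$$
h\le\tau^2,\qquad m^{-2}\le\tau^2,\qquad \tau\le C(\sqrt h+sh). \tag{3}
$$

The bounds we seek are trivial if $\tau>1$, so assume $\tau\le1$. Block $b$ consists of the times $(b-1)m+1,\dots,bm$.

### Stage 1: Summaries and virtual observations

Let $\nu^k(y)=d^{-1}\sum_x q^k(y\mid x)$, and discard the symbols with $\nu^k(y)=0$. The likelihood ratio $\lambda^k(x,y)=q^k(y\mid x)/\nu^k(y)$ lies in $[0,d]$ and has mean one under $\nu^k$.

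Write $q_x=q^k(y\mid x)$. For $x\ne x'$,

$$
(q_x-q_{x'})^2\le2(q_x+q_{x'})(\sqrt{q_x}-\sqrt{q_{x'}})^2\le 2d\,\nu^k(y)(\sqrt{q_x}-\sqrt{q_{x'}})^2 .
$$

Divide by $\nu^k(y)$, sum over $y$ and average over $x'$. Jensen's inequality and (A2) give

$$
\sum_y\nu^k(y)\,\lambda^k(x,y)^2\le1+2d\kappa h. \tag{4}
$$

Let $L^k_b(x)$ be the product of $\lambda^k(x,Y^k_t)$ over block $b$. The *summary* of sensor $k$ in this block is

$$
Z^k_b=\Big(\big\lfloor m^2\log(1+L^k_b(x))\big\rfloor\Big)_{x\in\mathcal X}.
$$

Since $L^k_b(x)\le d^m$, the summary takes at most $m^{4d}$ values when $m_0$ is large enough.

Using a fresh seed $\xi^k_b$, draw the virtual observations $\hat Y^k_t$ of block $b$ from the law $(\nu^k)^{\otimes m}$, conditioned on having summary $Z^k_b$. Any controller that knows $Z^k_b$ can compute them. Quantities formed from the virtual observations carry a hat.

Let $\mathcal F_b$ be generated by the observations and seeds of blocks $1,\dots,b$. Let $\mathbb Q$ be the *reference measure*, under which all the observations and seeds are independent and $Y^k_t$ has law $\nu^k$.

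**Lemma 1.** *Under $\mathbb Q$, the pairs consisting of a real block and its virtual block are independent across sensors and blocks. The variables $\hat Y^k_t$ are independent, with laws $\nu^k$. Moreover,*

$$
|L^k_b(x)-\hat L^k_b(x)|\le2\tau^2\big(1+L^k_b(x)\big). \tag{5}
$$

*Proof.* Each pair is a function of its own observations and seed. Resampling a random variable from its conditional law given a statistic preserves its law. Finally, equal summaries imply $|\log(1+L^k_b(x))-\log(1+\hat L^k_b(x))|<m^{-2}$. Inequality (5) follows from $e^z-1\le2z$ on $[0,1]$ and (3). ∎

### Stage 2: Sending the summaries through the actions

Define the virtual actions by

$$
\hat U^j_t=g^j_t(\hat Y^k_{1:t}:k\in\mathcal R_j).
$$

For $t\le0$, let $\hat U_t$ be a fixed joint action.

**Lemma 2.** *For every value of the seeds there is a strategy for $\mathcal P$ with the following properties.*

1. *In each block, $U_t=\hat U_{t-2m}$ at all but at most $C$ times.*
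2. *The actions in block $b$ are $\mathcal F_{b-1}$-measurable.*

*Proof.* Call $\hat U^j_{t-2m}$ the *scheduled* action of controller $j$ at time $t$. Fix a cyclic order on each action set. A *pulse* consists of playing the successor of the scheduled action, which is a different action by (A3).

We maintain the following invariant: at the start of block $b+1$, controller $j$ knows $Z^k_1,\dots,Z^k_{b-1}$ for all $k\in\mathcal R_j$. It can then compute its own scheduled actions for block $b+1$. It can also compute those of every $i\in\mathcal A_j$, because $\mathcal R_i\subset\mathcal R_j$. Hence it recognizes their pulses without error.

Block 1 contains no pulses. Block $b+1$ is used to distribute the summaries of block $b$. After waiting $s$ steps, controller $j$ knows $Z^k_b$ for $k\in\mathcal O_j$. There follow $n-1$ rounds. In each round, every controller announces all the summaries of block $b$ that it has learned so far. The list of sensors concerned depends only on the protocol and the round.

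An announcement takes at most $m^{4dn}$ values. Let $w=\lfloor\sqrt m\rfloor$. For large $m_0$ we have $w\ge m^{4/9}$, so an announcement can be written with $9dn$ digits in base $w$. Each digit is sent as the position of a single pulse in a frame of $w$ steps. Each round ends with a wait of $s$ steps.

The procedure takes at most $ns+9dn^2w$ steps. This is at most $m$, since $ns\le m/2$ and $m_0$ is large. A shortest chain between two controllers has at most $n-1$ links, so the invariant holds at the start of the next block.

At most $9dn^3$ pulses occur in a block. The scheduled actions and the pulses in a block depend only on the observations and seeds of earlier blocks. ∎

### Stage 3: Comparison over one block

We represent both systems by products of $(d+1)\times(d+1)$ matrices. The additional coordinate accumulates the cost. Define

$$
D_t=\operatorname{diag}\Big(\big(\textstyle\prod_k\lambda^k(x,Y^k_t)\big)_{x\in\mathcal X},\,1\Big),\qquad
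\Lambda(u)=\begin{pmatrix}(P_u-I)/h&\ell(\cdot,u)\\0&0\end{pmatrix}.
$$

By (A1) and (A3), $\|\Lambda(u)\|\le d+1$. With $t$ running through block $b$ in increasing order, set

$$
\Phi_b=\prod_tD_t\big(I+h\Lambda(U_t)\big),\qquad L_b=\prod_tD_t,\qquad G_b=h\sum_t\Lambda(U_t).
$$

Define $\hat\Phi_b,\hat L_b,\hat G_b$ in the same way from $(\hat Y,\hat U)$. The matrices $\hat G_{-1}$ and $\hat G_0$ use the fixed action. Finally, let

$$
H_b=\hat G_{b-1}+\hat G_b .
$$

This matrix represents the control that the virtual system has applied by the end of block $b$ and the real system has not yet applied. It is $\mathcal F_b$-measurable, and $\|H_b\|\le C\tau$.

For a random matrix $M$, write

$$
\mathbb E_bM=\mathbb E_{\mathbb Q}[M\mid\mathcal F_{b-1}],\qquad \|M\|_b=\big(\mathbb E_b\|M\|^2\big)^{1/2}.
$$

**Lemma 3.** *For $\Phi\in\{\Phi_b,\hat\Phi_b\}$,*

$$
\|\Phi-I\|_b\le C\tau^{1/2},\qquad\|\mathbb E_b\Phi-I\|\le C\tau. \tag{6}
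$$

*Furthermore, the matrix $\Theta_b=\Phi_b(I+H_b)-(I+H_{b-1})\hat\Phi_b$ satisfies*

$$
\|\Theta_b\|_b\le C\tau^{3/2},\qquad\|\mathbb E_b\Theta_b\|\le C\tau^2. \tag{7}
$$

*Proof.* See Appendix A. ∎

The second bound in (7) is the essential one. Over $1/\tau$ blocks, errors of size $\tau^{3/2}$ could add up to $\sqrt\tau$. Because they are nearly centered, they add up only to $\tau$.

### Stage 4: Comparison over any horizon

Let $N=\lfloor1/\tau\rfloor$, so that $1/2\le N\tau\le1$. Fix a block index $a\ge0$ and a state $x$, and let $e_x$ be the corresponding unit vector in $\mathbb R^d$. For $b\ge a$, define

$$
\rho_b=(e_x,0)\,\Phi_{a+1}\cdots\Phi_b,\qquad\hat\rho_b=(e_x,0)\,\hat\Phi_{a+1}\cdots\hat\Phi_b .
$$

**Lemma 4.** *For $a\le b\le a+N$,*

$$
\mathbb E_{\mathbb Q}\big[\|\rho_b-\hat\rho_b\|^2\mid\mathcal F_a\big]\le C\tau^2 .
$$

*Proof.* Expand the square in $\rho_b=\rho_{b-1}+\rho_{b-1}(\Phi_b-I)$ and use (6). This gives $\mathbb E_b\|\rho_b\|^2\le(1+C\tau)\|\rho_{b-1}\|^2$. Since $N\tau\le1$, it follows that $\mathbb E_{\mathbb Q}[\|\rho_b\|^2\mid\mathcal F_a]\le C$ throughout the range.

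Put $\varepsilon_b=\rho_b(I+H_b)-\hat\rho_b$. Then $\|\varepsilon_a\|\le C\tau$. By the definition of $\Theta_b$,

$$
\varepsilon_b=\varepsilon_{b-1}+\zeta_b,\qquad\zeta_b=\varepsilon_{b-1}(\hat\Phi_b-I)+\rho_{b-1}\Theta_b .
$$

Lemma 3 gives

$$
\|\mathbb E_b\zeta_b\|\le C\tau\|\varepsilon_{b-1}\|+C\tau^2\|\rho_{b-1}\|,\qquad
\mathbb E_b\|\zeta_b\|^2\le C\tau\|\varepsilon_{b-1}\|^2+C\tau^3\|\rho_{b-1}\|^2 .
$$

Using $2\tau^2\|\varepsilon\|\|\rho\|\le\tau\|\varepsilon\|^2+\tau^3\|\rho\|^2$, we obtain

$$
\mathbb E_b\|\varepsilon_b\|^2\le(1+C\tau)\|\varepsilon_{b-1}\|^2+C\tau^3\|\rho_{b-1}\|^2 .
$$

Iterating at most $N$ times gives $\mathbb E_{\mathbb Q}[\|\varepsilon_b\|^2\mid\mathcal F_a]\le C\tau^2$. The lemma follows because $\rho_b-\hat\rho_b=\varepsilon_b-\rho_bH_b$. ∎

**Proposition 1.** *Let $\mathbb E$ denote expectation under the strategy of Lemma 2, including the seeds. For every $T\ge1$,*

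$$
h\,\Big|\mathbb E\sum_{t=1}^T\ell(X_t,U_t)-\mathbb E^g\sum_{t=1}^T\ell(X_t,U_t)\Big|\le C(\sqrt h+sh)(1+hT)^2. \tag{8}
$$

*Proof.* Condition the real system on $\mathcal F_a$ and on $X_{am+1}=x$. Multiplying out the transition and observation probabilities shows that, for every bounded function $\varphi$,

$$
\mathbb E\big[\varphi(\hat Y_{am+1:bm},X_{bm+1})\mid\mathcal F_a,\ X_{am+1}=x\big]
=\mathbb E_{\mathbb Q}\Big[\sum_{x'\in\mathcal X}\rho_b(x')\,\varphi(\hat Y_{am+1:bm},x')\Bigm|\mathcal F_a\Big]. \tag{9}
$$

Likewise, the last coordinate of $\mathbb E_{\mathbb Q}[\rho_b\mid\mathcal F_a]$ is $h$ times the conditional expected cost of blocks $a+1,\dots,b$.

By Lemma 1, the same formulas with $\hat\rho_b$ in place of $\rho_b$ describe the plant operated by $g$. There the observations $Y$ play the role of $\hat Y$, and the conditioning is on the observation history $\hat Y_{1:am}$ and the current state $x$.

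Lemma 4 therefore has two consequences for $b\le a+N$. The two conditional laws of the new observations and the final state differ by at most $C\tau$ in total variation. The two conditional costs, multiplied by $h$, also differ by at most $C\tau$.

Group the blocks into epochs of $N$ blocks, numbered $e=0,1,\dots$. Let $\mu_e$ be the law of $(\hat Y_{1:eNm},X_{eNm+1})$ in the real system. Let $\mu^g_e$ be the law of $(Y_{1:eNm},X_{eNm+1})$ under $g$. These laws agree for $e=0$. By the first consequence, their total variation distance grows by at most $C\tau$ per epoch, so it is at most $Ce\tau$.

The cost of an epoch, multiplied by $h$, lies in $[0,1]$. By the second consequence, the expected scaled costs of epoch $e$ differ by at most $C(1+e)\tau$. The same holds for any initial run of whole blocks in the epoch. The horizon meets only epochs with $e\le2hT$, and an incomplete last block contributes at most $\tau$. Summing and using (3) gives (8). ∎

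### Stage 5: The bound on the optimal cost

**Theorem 1 (Square-Root Law).** *Assume (A1)–(A3), and let $\mathcal P$ satisfy (1). There is a constant $C=C(n,d,\kappa)$ such that, for all $T$,*

$$
0\le J_T^*(\mathcal P)-J_T^\circ(\mathcal P)\le C\,(\sqrt h+sh)\Big(hT+\frac1{hT}\Big). \tag{10}
$$

*If $\mathcal R_j=\mathcal O_j$ for every $j$, the term $\sqrt h$ may be omitted.*

*Proof.* The left inequality is (2). For the right one, apply Proposition 1 to an optimal pooled strategy and divide by $hT$. Some value of the seeds gives a cost no larger than the average over the seeds. Fixing that value yields a deterministic strategy for $\mathcal P$.

If $\mathcal R_j=\mathcal O_j$ for all $j$, take $m=s$, set $\hat Y=Y$, and play $U_t=\hat U_{t-2m}$ without pulses. This is admissible by (1). Now $L_b=\hat L_b$ and $G_b=\hat G_{b-2}$ exactly. Approximating these two identities is the only use that Stages 3 and 4 make of the first two inequalities in (3). Those stages therefore apply with $\tau=sh$. ∎

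### A. Special Cases: The Results

Let $J_T^{\mathrm{cen}}$ be the optimal cost of the centralized POMDP. In the next two corollaries, (A1)–(A3) hold and $hT$ ranges over a fixed compact subset of $(0,\infty)$.

**Corollary 1.** *Under control sharing, $J^*_T=J_T^{\mathrm{cen}}+O(\sqrt h)$. The same holds for action sharing over any strongly connected network with delay $s=O(h^{-1/2})$.*

**Corollary 2.** *Under delayed sharing with delay $s$, or periodic sharing with period $s$, $J_T^*=J_T^{\mathrm{cen}}+O(sh)$.*

The common information approach solves these problems exactly, using a belief on the state together with all the local memories. Theorem 1 gives up exactness. In return, the only control problem to be solved in the two corollaries is the centralized POMDP, whose belief has dimension $d-1$.

## IV. Converse Results and a Generalization

### A. Tightness of the Rate

In the following plants $X_t=X$ is a constant uniform sign. A *coin sensor* has

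$$
q(y\mid x)=\tfrac12(1+\sqrt h\,xy),\qquad y=\pm1 .
$$

It satisfies (A2) with $\kappa=2$. There are two controllers, and $U^2_t\in\{0,1\}$.

*Plant A.* Both controllers have coin sensors, $U^1_t\in\{-1,1\}$, and

$$
\ell=\tfrac12\big(\mathbf 1\{U^1\ne X\}+U^2\big).
$$

Each controller has its own current and past data. In addition, controller 1 sees $U^2_{1:t-s}$.

*Plant B.* Only controller 2 has a coin sensor, and the other sensor is constant. Controller 1 chooses among the $K\ge2$ points $-1+(2i-1)/K$, $i=1,\dots,K$, and

$$
\ell=\tfrac12\big(\tfrac14(U^1-X)^2+U^2\big).
$$

The protocol is control sharing.

**Theorem 2 (Lower Bounds).** *There are absolute constants $c,h_0>0$ such that, for $h\le h_0$ and $T=\lceil1/h\rceil$:*

1. *for Plant A and every $s\ge1$, $\;J_T^*-J_T^\circ\ge c\min\{1,\sqrt h+sh\}$;*
2. *for Plant B and every $K\ge2$, $\;J_T^*-J_T^{\mathrm{cen}}\ge c\min\{\sqrt h,(Kh)^{2/3}\}$.*

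*Proof.* See Appendix B. ∎

Part 1 shows that the dependence on $h$ and $s$ in (10) is optimal, even with all alphabets binary. Part 2, with $K\ge h^{-1/4}$, shows that $\sqrt h$ is the optimal rate for control sharing among bounds that are uniform in the action sets.

### B. Comparison of Protocols

**Theorem 3.** *Let $\mathcal P$ and $\mathcal P'$ be fixed protocols satisfying (1), with reaches $\mathcal R_j$ and $\mathcal R'_j$. Let $T=\lceil1/h\rceil$. Take the supremum below over all plants satisfying (A1)–(A3) with fixed $d\ge2$ and $\kappa\ge2$. Then*

$$
\limsup_{h\to0}\ \sup\big(J^*_T(\mathcal P)-J^*_T(\mathcal P')\big)\le0
$$

*if and only if $\mathcal R'_j\subset\mathcal R_j$ for every $j$.*

*Proof.* If the inclusions hold, then $J^\circ_T(\mathcal P)\le J^\circ_T(\mathcal P')\le J_T^*(\mathcal P')$. Theorem 1 gives the claim.

Conversely, let $k\in\mathcal R'_j\setminus\mathcal R_j$. Take a constant uniform sign $X$, with any further states being unused copies of one of its values. Make sensor $k$ a coin sensor and all other sensors constant. Let $U^j\in\{-1,1\}$ and $\ell=\mathbf 1\{U^j\ne X\}$.

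Under $\mathcal P$, the actions of controller $j$ are independent of $X$, so $J^*_T(\mathcal P)=1/2$. In the pooled problem for $\mathcal P'$, controller $j$ can take a majority vote of $Y^k_{1:t}$. By the central limit theorem, for small $h$ its error probability is at most $1/2-c$ when $t\ge1/(2h)$. It is at most $1/2$ at all times. Thus $J_T^\circ(\mathcal P')\le1/2-c/2$, and Theorem 1 gives $\limsup_{h\to0}J^*_T(\mathcal P')<1/2$. ∎

### C. Noisy Observation of Actions

Suppose that, for $i\in\mathcal A_j\setminus\{j\}$, controller $j$ sees $U^i_t$ only through a finite memoryless channel. The channel noises are independent of each other and of the plant's noises. Assume that, on every link, the output laws of any two distinct actions are at total variation distance at least $\vartheta>0$. The controllers need not have any common information in this model.

**Theorem 4.** *For this model, under (A1)–(A3), the bounds (8) and (10) hold with $\sqrt h$ replaced by $\sqrt{h\log(1/h)}$. The constant now depends also on $\vartheta$.*

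*Proof.* Fixing the channel noises turns any strategy into a pooled strategy, so (2) still holds. For the upper bound, we may assume that $h$ is smaller than a constant depending on $n,d,\vartheta$.

Let $r=\lceil6\vartheta^{-2}\log(1/h)\rceil$ and $m=\max\{\lceil\sqrt{r/h}\rceil,2ns,m_0\}$. In Lemma 2, replace each step of a frame by a slot of $r$ steps, and hold a pulse for its whole slot. For small $h$ the rounds still fit in one block.

At each step of a slot there is a set of outputs whose probability under a pulse exceeds its probability under the scheduled action by at least $\vartheta$. The receiver counts the outputs that fall in these sets and compares the count with the midpoint of its two possible means. By Hoeffding's inequality, this test errs with probability at most $e^{-r\vartheta^2/2}\le h^3$, provided that all earlier tests were correct.

Consider first the system in which every test is replaced by its correct answer. It has at most $Cr$ pulsed steps per block, and $hr\le\tau^2$. Hence $\|G_b-\hat G_{b-2}\|\le C\tau^2$, and Stages 3 and 4 apply unchanged.

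The actual system coincides with this one until the first error. An error occurs by time $T$ with probability at most $n^2Th^3$. This adds at most $n^2h^2(hT)^2$ to the right side of (8). The seeds are removed as before. ∎

## V. Extension to Infinite Horizon

Let $\beta=1-\gamma h\in(0,1)$, and consider the normalized discounted cost

$$
J_\beta(g)=(1-\beta)\,\mathbb E^g\sum_{t\ge1}\beta^{t-1}\ell(X_t,U_t).
$$

Define $J^*_\beta$ and $J_\beta^\circ$ as the corresponding infima.

**Theorem 5.** *Under (A1)–(A3) and (1),*

$$
0\le J^*_\beta(\mathcal P)-J^\circ_\beta(\mathcal P)\le C(\sqrt h+sh)(\gamma+\gamma^{-1}).
$$

*For fixed $\gamma$, the lower bounds of Theorem 2 also hold for $J_\beta$, with $c$ and $h_0$ depending on $\gamma$.*

*Proof.* The strategy in Proposition 1 does not depend on $T$. If $V_T$ is the expected cost of the first $T$ steps, then $J_\beta=(1-\beta)^2\sum_T\beta^{T-1}V_T$. Moreover,

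$$
\frac{(1-\beta)^2}{h}\sum_{T\ge1}\beta^{T-1}(1+hT)^2\le2\gamma+\frac4\gamma .
$$

Apply (8), fix the seeds, and take the infimum over $g$.

The proof of Theorem 2 uses only that the weights of the steps are nonnegative and are at least $ch$ for $t\le1/h$. The discounted weights have this property. ∎

We can now return to the case left out of the infinite-horizon theory of [1].

**Corollary 3.** *Assume (A1)–(A3) and control sharing. There is a window length $W\le Ch^{-1/2}$ with the following property. If each controller may use only the shared actions and its own last $W$ observations, the optimal discounted cost is within $C(\gamma+\gamma^{-1})\sqrt h$ of both the centralized optimum and the unrestricted control sharing optimum.*

*Proof.* Take $W=2m$. In Lemma 2, a controller uses its own observations only to form the summary of the preceding block. All older summaries, including its own, can be decoded from the shared actions. The strategy in Theorem 5 therefore obeys the restriction. The unrestricted optimum lies between the centralized optimum and the restricted one. ∎

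The restricted problem is a partial history sharing model whose local memories take values in a fixed finite set. It is therefore solved by the time-invariant dynamic program of [1, Theorem 5].

## VI. Discussion and Conclusions

For the quickly sampled plants considered here, the asymptotic performance of a protocol is determined by which sensors can reach which controllers. A visible binary action is enough to forward all the relevant information, at a price of order $\sqrt h$. The proof never uses the optimality of the strategy being imitated. For this reason it also covers networks whose pooled problem is still decentralized.

The assumptions enter in specific places. Time invariance allows an action to be applied two blocks late, with an effect that is corrected by $H_b$. Assumption (A2), with sensors that do not depend on the actions, makes one likelihood vector an adequate summary of a block. The constants grow quickly with $n$, $d$ and $\kappa$, and we have not optimized them. The bounds deteriorate as $hT\to\infty$ or $\gamma\to0$, so they make no claim about the long-run average cost.

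Two questions about rates remain open. For complete control sharing with action sets that stay *fixed* as $h\to0$, our results place the worst-case loss between the orders $h^{2/3}$ and $h^{1/2}$, and do not determine it. We also do not know whether the logarithm in Theorem 4 is necessary.

## Appendix A: Proof of Lemma 3

Call a random matrix $M$ *negligible* if $\|M\|_b\le C\tau^{3/2}$ and $\|\mathbb E_bM\|\le C\tau^2$. Write $M\equiv M'$ if $M-M'$ is negligible. Any matrix with $\|M\|_b\le C\tau^2$ is negligible. If $M$ is negligible and $\|B\|\le C\tau$ surely, then $M(I+B)$ and $(I+B)M$ are negligible.

*Products of likelihoods.* For a set $S$ of times in block $b$, let $D_S=\prod_{t\in S}D_t$. Under $\mathbb Q$, the matrices $D_S$ for disjoint sets are independent of each other and of $\mathcal F_{b-1}$. By (4) and $\tau\le1$,

$$
\mathbb E_bD_S=I,\qquad\|D_S-I\|_b^2\le d\big(e^{2nd\kappa\tau}-1\big)\le C\tau. \tag{11}
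$$

By Lemma 1, the same holds for the virtual matrices.

*Expansion of a block.* Write $\Lambda_t=\Lambda(U_t)$, and expand $\Phi_b$ in powers of $h$. The term of order zero is $L_b$. There are $\binom mp$ terms of order $p$, each of the form

$$
h^pD_{S_0}\Lambda_{t_1}D_{S_1}\cdots\Lambda_{t_p}D_{S_p},
$$

where the sets $S_0,\dots,S_p$ are disjoint. The matrices $\Lambda_t$ are surely bounded. By independence and (11), each such term has $\|\cdot\|_b$-norm at most $h^pC^{p+1}$. Hence the terms of order $p\ge1$ have total norm at most $C\tau$, and those of order $p\ge2$ have total norm at most $C\tau^2$. The first estimate and (11) prove (6) for $\Phi_b$.

Let $D_{\le t}$ and $D_{>t}$ be the products over the times of the block up to $t$ and after $t$. The terms of order one sum to

$$
h\sum_tD_{\le t}\Lambda_tD_{>t}=L_bG_b+h\sum_tD_{\le t}\,[\Lambda_t,\,D_{>t}-I].
$$

Given $\mathcal F_{b-1}$, the matrix $D_{>t}$ is independent of $(D_{\le t},\Lambda_t)$. By (11), each summand in the last sum has conditional mean zero and $\|\cdot\|_b$-norm at most $C\sqrt\tau$. That sum, multiplied by $h$, is therefore negligible.

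The argument also applies to $\hat\Phi_b$, because $\hat U_t$ depends only on the virtual observations up to time $t$. Thus (6) holds for both matrices, and

$$
\Phi_b\equiv L_b(I+G_b),\qquad\hat\Phi_b\equiv\hat L_b(I+\hat G_b). \tag{12}
$$

*Pulses and quantization.* By Lemma 2 and (3),

$$
\|G_b-\hat G_{b-2}\|\le Ch\le C\tau^2. \tag{13}
$$

For each state $x$, write

$$
\prod_kL^k_b(x)-\prod_k\hat L^k_b(x)=\sum_k\big(L^k_b(x)-\hat L^k_b(x)\big)\prod_{i<k}\hat L^i_b(x)\prod_{i>k}L^i_b(x).
$$

The factors belonging to different sensors are independent under $\mathbb Q$. Hence (4) and (5) give

$$
\|L_b-\hat L_b\|_b\le C\tau^2. \tag{14}
$$

*Cancellation.* Note that $\hat G_{b-2}+H_b=H_{b-1}+\hat G_b$. By (12) and (13),

$$
\Phi_b(I+H_b)\equiv L_b(I+\hat G_{b-2}+H_b)=L_b+L_bH_{b-1}+L_b\hat G_b .
$$

By (12) and (14),

$$
(I+H_{b-1})\hat\Phi_b\equiv(I+H_{b-1})L_b(I+\hat G_b)\equiv L_b+H_{b-1}L_b+L_b\hat G_b .
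$$

Subtracting gives $\Theta_b\equiv[L_b-I,\,H_{b-1}]$. The matrix $H_{b-1}$ is $\mathcal F_{b-1}$-measurable and has norm at most $C\tau$. By (11), the commutator has conditional mean zero and $\|\cdot\|_b$-norm at most $C\tau^{3/2}$. This proves (7). ∎

## Appendix B: Proof of Theorem 2

In this appendix $c$ denotes positive absolute constants, and $h$ is sufficiently small. Fix any strategy.

*Excess cost.* Let $\theta=\operatorname{artanh}\sqrt h$, so that $\sqrt h\le\theta\le2\sqrt h$. Let $S^i_t$ be the sum of the first $t$ outputs of coin sensor $i$. Put $S_t=S^1_t+S^2_t$ for Plant A and $S_t=S^2_t$ for Plant B. The posterior mean of $X$ given all observations is $M_t=\tanh(\theta S_t)$.

The pooled optimum sets $U^2_t=0$ and minimizes the posterior cost at each step. The excess of the given strategy over this optimum at time $t$ is $\frac12\mathbb E[U^2_t+r_t]$, where

$$
r_t=\begin{cases}|M_t|\,\mathbf 1\{U^1_tM_t<0\}&\text{for Plant A},\\[2pt]
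\tfrac14\big((U^1_t-M_t)^2-\min_u(u-M_t)^2\big)&\text{for Plant B}.\end{cases}
$$

These are nonnegative functions of the observations.

Under $\mathbb Q$ the coins are fair. The true law of $p$ coin outputs with sum $S$ has density $(1-h)^{p/2}\cosh(\theta S)$ with respect to $\mathbb Q$. This density is at least $1/4$ when $p\le2/h$. For $t\le1/h$, it therefore suffices to bound the excess under $\mathbb Q$.

We use two standard facts about the simple random walk. First, by the local limit theorem,

$$
\mathbb Q(S^i_t=z)\ge c\sqrt h \tag{15}
$$

for $1/(2h)\le t\le1/h$ and every integer $z$ of the parity of $t$ with $|z|\le2h^{-1/2}$. Second, by the central limit theorem, there is $c_0>0$ such that, for all large $m$ and all $m/2\le k\le m$,

$$
\mathbb Q(S^2_{t+k}-S^2_t\ge2\sqrt m)=\mathbb Q(S^2_{t+k}-S^2_t\le-2\sqrt m)\ge2c_0. \tag{16}
$$

*Windows.* Let $m$ be large with $m\le1/(8h)$, and put $\delta=\sqrt{mh}$. The interval $[1/(2h),1/h]$ contains at least $c/(mh)$ disjoint windows $t+1,\dots,t+m$ whose starting index $t$ also lies in the interval. Each step has weight at least $ch$. Thus, if the sum of $U^2+r$ over every such window has $\mathbb Q$-expectation at least $\eta$, the optimality gap is at least $c\eta/m$.

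Fix a window and let $\mathcal G=\sigma(Y^2_{1:t})$. Let $B$ be the event that controller 2 plays 1 somewhere in the window. In both plants the actions of controller 2 are functions of $Y^2$ alone. In particular, $B$ is independent of $Y^1$ given $\mathcal G$.

Let $\tilde U_{t+k}$ be the action that controller 1 would take if all the actions of controller 2 in the window were 0. It is determined by $\mathcal G$ and $Y^1$, and it equals $U^1_{t+k}$ outside $B$. On the event $\{\mathbb Q(B\mid\mathcal G)>c_0\}$, the window already has conditional expected excess at least $c_0$. We next bound the excess on the complementary event.

*Plant A.* Restrict to $\{|S^2_t|\le h^{-1/2}\}$, which has probability at least $c$ by (15). Fix $k$ with $m/2\le k\le m$. By (15), the event

$$
E_k=\{|S^1_{t+k}+S^2_t|\le\sqrt m\}
$$

has conditional probability at least $c\delta$ given $\mathcal G$.

Condition on $\mathcal G$ and $Y^1$, and suppose that $E_k$ occurs. By (16), $\tilde U_{t+k}S_{t+k}\le-\sqrt m$ with probability at least $2c_0$. If $\mathbb Q(B\mid\mathcal G)\le c_0$, then with probability at least $c_0$ this happens outside $B$. In that case $r_{t+k}\ge\tanh(\theta\sqrt m)\ge c\delta$.

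Summing over $k$ and combining the two cases shows that we may take $\eta=c\min\{1,m\delta^2\}$. The choice $m=\lceil h^{-1/2}\rceil$ gives a gap of at least $c\sqrt h$.

If $s\ge h^{-1/2}$, take instead $m=\min\{s,\lfloor1/(8h)\rfloor\}$. No action of controller 2 in the window reaches controller 1 before the window ends, so $U^1_{t+k}=\tilde U_{t+k}$ always. The same calculation, without the event $B$, gives $\eta=cm\delta^2$. The gap is then at least $c\delta^2\ge c\min\{1,sh\}$. This proves part 1.

*Plant B.* Put

$$
\delta_*=\min\{h^{1/4},(Kh)^{1/3}\},\qquad m=\lceil\delta_*^2/h\rceil .
$$

For small $h$, uniformly in $K$, this $m$ is large, $m\le1/(8h)$, and $\delta_*\le\delta\le2\delta_*$.

Call the midpoint of two consecutive actions a *threshold*. At least $K/3$ thresholds $\mu$ lie in $[-1/2,1/2]$. For these, set $z_\mu=\theta^{-1}\operatorname{artanh}\mu$. The points $z_\mu$ are at least $2/(K\theta)$ apart. The union of the intervals $[z_\mu-\sqrt m,z_\mu+\sqrt m]$ therefore has length at least $ch^{-1/2}\min\{1,K\delta\}$. It lies in $[-2h^{-1/2},2h^{-1/2}]$, and each of its components has length at least 4. By (15), the event $E$ that $S_t$ belongs to this union satisfies

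$$
\mathbb Q(E)\ge c\min\{1,K\delta\}.
$$

On $E$, choose a threshold with $|S_t-z_\mu|\le\sqrt m$, and fix $k$ with $m/2\le k\le m$. The action $\tilde U_{t+k}$ is $\mathcal G$-measurable and lies at distance at least $1/K$ from $\mu$. Suppose that it lies below $\mu$; the other case is symmetric.

By (16), with conditional probability at least $2c_0$ we have $S_{t+k}\ge z_\mu+\sqrt m$, and hence $M_{t+k}\ge\mu+c\delta$. Every point of $[-1,1]$ is within $1/K$ of an action. If this deviation occurs outside $B$, then

$$
4r_{t+k}\ge(c\delta+1/K)^2-1/K^2\ge c'\delta(\delta+1/K)
$$

for an absolute constant $c'>0$.

By the choice of $\delta_*$,

$$
m\delta(\delta+1/K)=\frac{\delta^3(\delta+1/K)}{h}\ge1 .
$$

Thus, on $E$, the window has conditional expected excess at least $c$, whether or not $\mathbb Q(B\mid\mathcal G)$ exceeds $c_0$. The gap is therefore at least

$$
\frac{c\,\mathbb Q(E)}{m}\ge\frac{c\,h\min\{1,K\delta\}}{\delta^2}.
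$$

This is of order $\sqrt h$ when $K\ge h^{-1/4}$, and of order $(Kh)^{2/3}$ otherwise. This proves part 2. ∎
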